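# Seriation without monotonicity: minimax rates and a computational gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a hidden ordering of $n$ objects from a noisy permuted matrix that is not assumed to be Robinson. The matrix is only required to be Lipschitz, with separated rows. We prove that the minimax rate for the maximum ordering error is $\sqrt{\log(n)/n}$, as it is for bi-Lipschitz Robinson matrices. The computational picture is different. We give a polynomial-time algorithm with rate $n^{-2/5}$, up to a logarithmic factor, and we prove that no low-degree polynomial improves on $n^{-2/5}$. The gap closes when the matrix is smooth, positive semidefinite, or known in advance. We also determine both exponents for Hölder matrices.

## 1 Introduction

Seriation is the task of arranging objects along a line from pairwise data. Its statistical theory rests on the hypothesis of [Robinson, 1951] that interactions weaken with distance along the line. Yet pairwise data can carry an ordering without obeying this hypothesis. Social contacts, for example, peak between people of the same age, and peak again one generation apart [Mossong et al., 2008]. What remains true is that close objects have close interaction profiles. We determine what this weaker property allows, with and without computational constraints.

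### 1.1 Seriation problem

**Model.** We observe a symmetric matrix $A$, with null diagonal and entries

$$A_{ij}=F_{\pi_i\pi_j}+\sigma E_{ij},\qquad i<j. \tag{1}$$

The permutation $\pi$ of $[n]$ and the symmetric matrix $F\in[0,1]^{n\times n}$ are unknown. The $E_{ij}$ are independent, centered and sub-Gaussian, with variance proxies at most 1. Their variances may differ, so random graphs are covered.

**Objective.** The ordering can only be identified up to its reversal $\pi^{rev}_i=n+1-\pi_i$. We use the loss

$$L_{\max}(\hat\pi,\pi)=\frac1n\Big(\max_i|\hat\pi_i-\pi_i|\ \wedge\ \max_i|\hat\pi_i-\pi^{rev}_i|\Big). \tag{2}$$

Our assumptions involve the neighborhood distance between the rows of $F$,

$$D_{ij}=\Big(\frac1n\sum_{k=1}^n(F_{ik}-F_{jk})^2\Big)^{1/2}. \tag{3}$$

### 1.2 Main contribution

For bi-Lipschitz Robinson matrices, [Giraud et al., 2021] obtained the optimal rate $\sqrt{\log(n)/n}$ with an inefficient estimator, which raised the question of a computational gap. [Issartel et al., 2024] showed that there is none. Their procedure first builds a rough ordering from estimates of $D$. This stage does not use monotonicity, and its error is $(\log(n)/n)^{1/4}$. The refinement to the optimal rate relies entirely on monotonicity.

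Is monotonicity needed for the information to be present, or only for extracting it efficiently? We assume that $F$ is Lipschitz and that $D_{ij}$ is at least of order $|i-j|/n$, and we prove the following.

1. The minimax rate is still $\sqrt{\log(n)/n}$.
2. The rate $(\log(n)/n^2)^{1/5}$ is achievable in polynomial time.
3. No polynomial of degree at most $n^{1/35}$ improves on $n^{-2/5}$, even for the average error.
4. The minimax rate is achievable in polynomial time if $F$ is known, is positive semidefinite, or satisfies an angle condition shared by smooth matrices and bi-Lipschitz Robinson matrices.

Within the low-degree framework, not knowing $F$ thus leaves the minimax rate unchanged, but costs efficient methods a factor $n^{1/10}$, up to logarithms.

### 1.3 Related literature

Noiseless Robinson matrices are reordered by the spectral method of [Atkins et al., 1998]. Noisy versions are studied in the two papers above and in [Janssen and Smith, 2020, Cai and Ma, 2022, Janssen et al., 2026]. [Berenfeld et al., 2024] give low-degree evidence of a gap for Robinson models, under a Frobenius loss on the reordered matrix. All these works assume monotonicity, as does the recovery of latent distances in [Huang et al., 2026]. Spectral seriation of manifold data is considered in [Wu et al., 2026].

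Without monotonicity, the closest results concern graphons. Neighborhood distances are estimated at resolution $(\log(n)/n)^{1/4}$ in [Zhang et al., 2017, Issartel, 2021]. For a Lipschitz matrix, the root mean squared estimation error is $\sqrt{\log(n)/n}$ for least squares [Gao et al., 2015] and $n^{-1/3}$ for spectral thresholding [Xu, 2018]. These are average errors on the matrix, and they do not locate every object. The low-degree bound of [Luo and Gao, 2024] for graphon estimation does not impose separated rows. Separation makes the coarse position of every object easy to find, so a different source of hardness is needed.

Our algorithm borrows multiscale local principal components [Little et al., 2017], diagonal deletion [Abbe et al., 2022], the centering of [Székely and Rizzo, 2014], and the local bisections of [Issartel et al., 2024]. For known $F$, it uses the low-rank approach to dense optimization of [Frieze and Kannan, 1999]. The computational bound starts from the cumulant inequality of [Schramm and Wein, 2022]. The minimax lower bounds exploit the cost of an unknown direction in Gaussian mixtures, as in [Ndaoud, 2022].

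**Organization.** Section 2 states the main results, and Section 3 describes the procedure. Section 4 gives conditions that close the gap. Section 5 treats weaker regularity assumptions, and Section 6 discusses limitations. All proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\#S$ for the cardinality of $S$. The $i$-th row of $F$ is $F_i$, and its restriction to the columns $J$ is $F_{iJ}$. Positive constants $c,C$ may change between lines and depend on the model parameters, but not on $n$, $F$ or $\pi$. We write $u\asymp v$ when $cv\le u\le Cv$. All statements are for $n\ge C$.

## 2 Results for Lipschitz matrices

### 2.1 Seriation error

**Assumption 2.1** (Lipschitz matrix with separated rows). *For $0<\alpha\le\beta$, let $\mathcal L[\alpha,\beta]$ be the set of symmetric $F\in[0,1]^{n\times n}$ such that, for all $i,j,k$,*

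$$|F_{ik}-F_{jk}|\le\beta\,\frac{|i-j|}{n}\qquad\text{and}\qquad D_{ij}\ge\alpha\,\frac{|i-j|}{n}. \tag{4}$$

The rows may have any number of modes, anywhere. Up to a change of $\alpha$, this class contains the bi-Lipschitz Robinson matrices of [Issartel et al., 2024].

Our procedure, Seriation by Projected Local Embeddings (SPLE), depends on the choice of a projection. We write $\hat\pi_{id}$, $\hat\pi_{ls}$ and $\hat\pi_{sp}$ for its outputs with the identity, least squares and spectral projections.

**Theorem 2.1.** *For any $F\in\mathcal L[\alpha,\beta]$ and any $\pi$, with probability at least $1-n^{-2}$,*

$$L_{\max}(\hat\pi_{ls},\pi)\le C\sqrt{\frac{\log n}{n}}\qquad\text{and}\qquad L_{\max}(\hat\pi_{id},\pi)\le C\Big(\frac{\log n}{n^2}\Big)^{1/5}.$$

*The estimator $\hat\pi_{id}$ is computed in $O(n^4)$ operations.*

### 2.2 Optimality

All our lower bounds are for standard Gaussian $E_{ij}$ and for $\alpha\le c_*(\beta\wedge1)$, where $c_*>0$ is a numerical constant.

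The rate of $\hat\pi_{ls}$ is minimax optimal. Indeed, $\mathcal L[\alpha,\beta]$ contains the matrix $1-2\alpha|i-j|/n$. For this known matrix, every estimator has error at least $c\sqrt{\log(n)/n}$ for some $\pi$, with probability at least $1/2$ [Issartel et al., 2024, Theorem 2.2].

However, $\hat\pi_{ls}$ requires an exhaustive search. The next theorem shows that low-degree polynomials cannot beat the exponent of $\hat\pi_{id}$.

**Theorem 2.2.** *There is a prior distribution on pairs $(F,\pi)$, with $F\in\mathcal L[\alpha,\beta]$ and $\max_i|\pi_i-i|\le n^{3/5}$, such that all polynomials $g_1,\dots,g_n$ of degree at most $n^{1/35}$ satisfy*

$$\Big(\mathbb E\,\frac1n\sum_{i=1}^n\big(g_i(A)-\pi_i/n\big)^2\Big)^{1/2}\ge c\,n^{-2/5}.$$

Since $\pi$ is close to the identity, the reversal ambiguity plays no role. The polynomials may depend on the prior.

The prior cuts the ordering into about $n^{2/5}$ cells. It hides the order within each cell in a rapidly oscillating part of $F$, with an independent random sign for each pair of cells.

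The obstacle is continuity. The oscillating part must be switched on gradually. If the objects in the transition zone can be located from the slowly varying part, they reveal the signs. To prevent this, we make the slowly varying part travel two and a half times around a small loop. Objects then come in pairs and triples that this part cannot tell apart, and the oscillating part sums to zero over each of them.

## 3 Description of SPLE

To cover Section 5 as well, we fix $s\in(1/4,1]$ and set $x_i=\pi_i/n$ and $\rho_{ij}=|x_i-x_j|^s$. Sections 2 and 4 correspond to $s=1$. Following [Issartel et al., 2024], the intermediate goal is a distance equivalence. We write $\Delta\in\mathcal{DE}[a,b,\omega]$ if, for all indices $i,j$ of $\Delta$,

$$a\rho_{ij}-\omega\le\Delta_{ij}\le b\rho_{ij}+\omega. \tag{5}$$

**Algorithm 1** SPLE

1. Split $[n]$ uniformly at random into four folds, of sizes equal up to one.
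2. For each union $T$ of two folds, call the other two $I$ (landmarks) and $J$ (columns).
   - Compute an orthogonal projection $\Pi$ of $\mathbb R^J$.
   - Set $Y_i=\Pi A_{iJ}/\sqrt{\#J}$ for $i\in I\cup T$.
   - Run Algorithm 2 to obtain $\hat D_{ij}$ for $i,j\in T$.
3. Keep one value $\hat D_{ij}$ for each pair. Compute positions $\hat x_i$ from $\hat D$ as in Section 3.3, and sort them.

The tuning parameters are specified in the appendix.

### 3.1 Projection

The *identity* projection leaves the rows unchanged. The *spectral* projection is onto the eigenvectors of $A_{JJ}$ whose eigenvalues exceed $C\sqrt n$ in modulus.

For the *least squares* projection, consider the partitions of $J$ into at most $K$ classes of size at least 3. Such a partition groups the pairs $e=\{k,l\}\subset J$ into blocks $B$, according to the classes of $k$ and $l$. We choose a partition minimizing

$$\mathrm{Crit}(A)=\sum_B\frac{\#B}{\#B-1}\sum_{e\in B}(A_e-\bar A_B)^2, \tag{6}$$

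where $\bar A_B$ is the block mean. Then $\Pi$ averages the coordinates within each class. The weights make the expected contribution of the noise independent of the partition.

### 3.2 Multiscale distance estimation

At each stage, the current distances define small patches of landmarks. Each patch is close to a subspace of bounded dimension. Projecting on this subspace halves the error on small distances.

**Algorithm 2** MultiscaleDistance

*Require:* $(Y_i)_{i\in I\cup T}$, a resolution $h=2^{-t_*}$, a constant $c_0$.

1. Draw disjoint random batches $I_1,\dots,I_{t_*}\subset I$ with $\#I_t=\lfloor2^{t-1}h\,\#I\rfloor$. Set $\hat D=0$.
2. For $t=1,\dots,t_*$, set $r=2^{-t}$, $m=r^{1/s}\#I_t$ and $\tau=c_0mr^2$, and do the following.
   - For each $o\in I_t$, let $S=\{l\in I_t:\hat D_{ol}\le21r\}$. Let $Y_S$ have rows $(Y_l)_{l\in S}$, and let $P$ be the projection of $\mathbb R^S$ orthogonal to the constants.
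   - Form $H=P(Y_SY_S^\top+\Lambda)P$, where the diagonal matrix $\Lambda$ is chosen so that $H$ has null diagonal.
   - Let $V\Sigma V^\top$ be the part of the eigendecomposition of $H$ with eigenvalues at least $\tau$. Set $W_o=\Sigma^{-1/2}V^\top Y_S$, or $W_o=0$ if $\#S<6$.
   - For all $i,j\in T\cup\bigcup_{u>t}I_u$ with $\hat D_{ij}\le6r$, update $\hat D_{ij}=\max_{o\in I_t}\|W_o(Y_i-Y_j)\|$.

### 3.3 From distances to positions

Let $\hat D\in\mathcal{DE}[a,b,\ell^s]$ be indexed by a set $T$. Put $M=((b+2)/a)^{1/s}$ and $\mathcal N_i(r)=\{j:\hat D_{ij}\le(b+1)r^s\}$. Join $j$ and $k$ when $k\in\mathcal N_j(\ell)$, and let $\mathcal G_i$ be this graph with the nodes $\mathcal N_i(M\ell)$ removed.

Choose $o$ maximizing the size of the largest component of $\mathcal G_o$. Set $\hat x_i=0$ if $i\in\mathcal N_o(5M^2\ell)$. Otherwise, $\hat x_i$ is the proportion of $T$ lying in the component of $o$ in $\mathcal G_i$.

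## 4 Closing the gap via additional structure

**Assumption 4.1** (Acute increments). *There are constants $\gamma>0$ and $r_0\in(0,1)$ such that, whenever $i<j$ and $k<l$ all lie in an interval of length $r_0n$,*

$$\frac1n\langle F_j-F_i,F_l-F_k\rangle\ge\gamma\,\frac{(j-i)(l-k)}{n^2}. \tag{7}$$

Bi-Lipschitz Robinson matrices satisfy (7) for small $r_0$, since both increments have the same sign outside the interval. So does any $F\in\mathcal L[\alpha,\beta]$ of the form $f(i/n,j/n)$ with a fixed $f\in C^1$, since nearby difference quotients are uniformly close.

**Theorem 4.1.** *Let $F\in\mathcal L[\alpha,\beta]$. In each of the following cases, a polynomial-time estimator satisfies $L_{\max}\le C\sqrt{\log(n)/n}$ with probability at least $1-n^{-2}$:*

*(i) $F$ is positive semidefinite;*

*(ii) $F$ satisfies Assumption 4.1;*

*(iii) $F$ is known.*

*In the first two cases, the estimator is $\hat\pi_{sp}$.*

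The matrix $1-2\alpha|i-j|/n$ shows that this rate is optimal in all three cases. Case (iii) includes the matrices behind Theorem 2.2, so their hardness comes from not knowing $F$.

## 5 Beyond Lipschitz matrices

### 5.1 Average type constraints

Let $\mathcal A[\alpha,\beta]$ be the set of symmetric $F\in[0,1]^{n\times n}$ with $\alpha|i-j|/n\le D_{ij}\le\beta|i-j|/n$. Up to constants, this is the local distance equivalence assumption of [Issartel et al., 2024], with their other assumptions removed. On this larger class, the exponent $2/5$ is optimal among all estimators.

**Theorem 5.1.** *The bound on $\hat\pi_{id}$ in Theorem 2.1 holds for all $F\in\mathcal A[\alpha,\beta]$. Conversely,*

$$\inf_{\hat\pi}\ \sup_{F\in\mathcal A[\alpha,\beta],\,\pi}\ \mathbb P\Big[L_{\max}(\hat\pi,\pi)\ge c\Big(\frac{\log n}{n^2}\Big)^{1/5}\Big]\ge\frac12.$$

### 5.2 Hölder matrices

Let $\mathcal L_s[\alpha,\beta]$ be defined by (4), with $(|i-j|/n)^s$ in place of $|i-j|/n$. The constant $c_*$ now depends on $s$. Set

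$$\ell_{stat}=\Big(\frac{\log n}{n}\Big)^{\frac1{2s}}\vee\Big(\frac{\log n}{n^3}\Big)^{\frac1{4s+2}},\qquad\ell_{comp}=\Big(\frac{\log n}{n^2}\Big)^{\frac1{4s+1}}.$$

**Theorem 5.2.** *For $s\in(1/4,1]$, the following holds on $\mathcal L_s[\alpha,\beta]$.*

*(i) With probability at least $1-n^{-2}$, we have $L_{\max}(\hat\pi_{ls},\pi)\le C\ell_{stat}$ and $L_{\max}(\hat\pi_{id},\pi)\le C\ell_{comp}$.*

*(ii) For every estimator, there is a pair $(F,\pi)$ for which $L_{\max}\ge c\,\ell_{stat}$ with probability at least $1/2$.*

*(iii) Under some prior with $\max_i|\pi_i-i|=o(n)$, all polynomials of degree at most $n^c$ have error at least $c\,n^{-2/(4s+1)}$, in the sense of Theorem 2.2.*

The exponents $3/(4s+2)$ and $2/(4s+1)$ differ for every $s>1/4$. They meet at $s=1/4$, where both rates reach the spacing $1/n$.

## 6 Discussion

Theorem 2.2 is an unconditional statement about polynomials. It is evidence, and not a proof, that all polynomial-time algorithms fail. It matches our algorithm up to a factor $(\log n)^{1/5}$.

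The lower bounds require $\beta/\alpha$ to exceed a constant. Unlike [Issartel et al., 2024], we have not tracked how the constants depend on the model parameters, and our tuning uses these parameters. A reduction from a standard hardness conjecture, and a data-driven tuning, are left open.

## A Proofs of the upper bounds

In Appendices A and B, objects are indexed by their true positions. The algorithms never use this indexing. Each concentration bound is applied with failure probability $n^{-10}$, at most $n^4$ times in total, and we work on the event where all of them hold.

Let $\xi_N=\sqrt{\log(n)/N}$. For $v\in[0,1]^n$ and a uniformly random set $J$ of size $N$, Bernstein's inequality without replacement [Hoeffding, 1963] gives

$$\Big|\Big(\frac1N\sum_{k\in J}v_k\Big)^{1/2}-\Big(\frac1n\sum_{k}v_k\Big)^{1/2}\Big|\le C\xi_N. \tag{8}$$

We apply this to every fold and batch, for indicators of intervals and for $v_k=(F_{ik}-F_{jk})^2$. We then condition on these sets. With $f_i=F_{iJ}/\sqrt N$, we have in particular

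$$\big|\,\|f_i-f_j\|-D_{ij}\big|\le C\xi_N. \tag{9}$$

Given a projection $\Pi$, write $\Delta_{ij}=\|\Pi(f_i-f_j)\|$. In all our classes, $\Delta_{ij}\le\beta\rho_{ij}+C\xi_N$.

### A.1 Errors of the two main steps

The next two propositions are proved in Appendix B.

**Proposition A.1.** *Let $I,J,T$ be disjoint, with $I$ a fold and $\#J=N$. Let $\Pi$ have rank at most $p$, and be independent of the entries of $A$ in $(I\cup T)\times J$. Assume that $\Delta\in\mathcal{DE}[a,b,h/200]$, that $nh^{1/s}\ge\log^2n$, and that*

$$\frac{\log n}{Nh^2}+\frac{p\log n}{nN^2h^{4+1/s}}\le c. \tag{10}$$

*For suitable constants $c_0,c$ depending on $(a,b,\sigma,s)$, the output of Algorithm 2 on $T$ belongs to $\mathcal{DE}[a/2,2b,2h]$.*

**Proposition A.2.** *Assume that the proportion of $(x_i)_{i\in T}$ in each subinterval of $[0,1]$ is within $\ell$ of its length, and that $\hat D\in\mathcal{DE}[a,b,\ell^s]$. Then, possibly after replacing $x$ by $1-x$, we have $\max_{i\in T}|\hat x_i-x_i|\le10M^3\ell$.*

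For $T=[n]$, sorting at most doubles this error, up to $2/n$. Take $h$ to be a large multiple of $\ell^s$. For $N\asymp n$ and $\ell\ge\ell_{stat}$, the two propositions show that SPLE has error $O(\ell)$ as soon as

$$\Delta\in\mathcal{DE}[c,\beta,C\ell^s]\qquad\text{and}\qquad p\log n\le Cn^3\ell^{4s+1}. \tag{11}$$

For the identity projection, (9) and $p\le n$ give (11) with $\ell=\ell_{comp}$. This uses only the bounds on $D$, so it proves all our claims on the error of $\hat\pi_{id}$. Each landmark costs $O(n^3)$ operations, and so does Section 3.3.

### A.2 Error with the least squares projection

Call a partition of $J$ *$\eta$-accurate* if $\|F_{JJ}-F'\|_{HS}\le N\eta$ for some matrix $F'$ that is constant on products of classes. The next lemma turns this average property into a guarantee for every row.

**Lemma A.3.** *Let $F\in\mathcal L_s[\alpha,\beta]$, and let $\Pi$ average over the classes of an $\eta$-accurate partition. Then $\Delta\in\mathcal{DE}[\alpha,\beta,C(\eta+\xi_N)]$.*

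*Proof.* Summing over the classes $Q$, we have for every $i\in[n]$

$$\|f_i-\Pi f_i\|^2=\frac1N\sum_Q\frac1{2\#Q}\sum_{k,l\in Q}(F_{ik}-F_{il})^2. \tag{12}$$

The average of the left side over $i\in J$ is at most $\eta^2$. By symmetry of $F$, the average of $(F_{ik}-F_{il})^2$ is $\|f_k-f_l\|^2$. By (9) and the separation of the rows,

$$\frac1N\sum_Q\frac1{2\#Q}\sum_{k,l\in Q}\rho_{kl}^2\le C(\eta+\xi_N)^2.$$

Now use $|F_{ik}-F_{il}|\le\beta\rho_{kl}$ in (12). This gives $\|f_i-\Pi f_i\|\le C(\eta+\xi_N)$ for every $i$, and (9) concludes. □

Take $\ell=\ell_{stat}$ and $K=\lceil1/\ell\rceil$. The criterion (6) is a quadratic form whose matrix has unit diagonal and eigenvalues in $[0,2]$. Its off-diagonal part has squared Hilbert–Schmidt norm $\sum_B\#B/(\#B-1)\le2K^2$.

Apply the Hoeffding and Hanson–Wright inequalities [Vershynin, 2018], with a union bound over at most $n^n$ partitions. For all of them,

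$$\Big|\mathrm{Crit}(A)-\mathrm{Crit}(F)-\sigma^2\sum_eE_e^2\Big|\le\tfrac12\mathrm{Crit}(F)+C\big(K\sqrt{n\log n}+n\log n\big).$$

The last term is at most $Cn^2\ell^{2s}$.

Cut $J$ into $K$ nearly equal groups of consecutive objects. By (8), each group spans at most $Cn\ell$ positions, so this partition has $\mathrm{Crit}(F)\le Cn^2\ell^{2s}$. The same bound follows for the minimizer. The diagonal adds at most $N$ to the squared error, so the minimizer is $C\ell^s$-accurate.

Lemma A.3 and $p\le K$ give (11). This completes the proofs of Theorems 2.1 and 5.2(i). □

### A.3 Proof of Theorem 4.1(i) and (ii)

We have $\|A_{JJ}-F_{JJ}\|\le C_0\sqrt n$ for some constant $C_0$. With the threshold $2C_0\sqrt n$,

$$\|(\mathrm{Id}-\Pi)F_{JJ}\|\le3C_0\sqrt n. \tag{13}$$

Replacing each row by a nearby row on a grid puts $F_{JJ}$ within Hilbert–Schmidt distance $C\sqrt n$ of a matrix of rank at most $\sqrt n$. Weyl's inequality then gives $p\le\sqrt n+C$. To obtain (11) with $\ell=\xi_n$, it remains to show $\Delta_{ij}\ge c\rho_{ij}-C\xi_n$. Fix $i<j$ and let $\delta=f_j-f_i$.

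*Case (i).* Let $v\in\ker\Pi$ be a unit vector. The Cauchy–Schwarz inequality for the form $F$ gives

$$N\langle v,\delta\rangle^2\le(v^\top F_{JJ}v)(F_{ii}+F_{jj}-2F_{ij})\le C\sqrt n\,\rho_{ij}.$$

Hence $\|\delta-\Pi\delta\|\le\alpha\rho_{ij}/2+C/\sqrt n$, and (9) concludes.

*Case (ii).* Each $f_k$ is within $\beta n^{-1/3}$ of the average of the $f_l$ with $l\in J$ and $|l-k|\le n^{2/3}$. This average equals $F_{JJ}w/\sqrt N$ with $\|w\|\le Cn^{-1/3}$. By (13), $\|f_k-\Pi f_k\|\le Cn^{-1/3}$ for all $k$. This settles the pairs with $\rho_{ij}\ge r_0/2$.

Otherwise, take an interval $[k,l]$ of length $\lfloor r_0n\rfloor$ containing $i$ and $j$, and let $\delta'=f_l-f_k$. By polarization, (9) preserves inner products of increments up to $C\xi_n$. Since $\|\delta'\|\le1$, (7) gives

$$\|\Pi\delta\|\ge\langle\delta,\Pi\delta'\rangle\ge\tfrac12\gamma r_0\rho_{ij}-C\xi_n-Cn^{-1/3}\rho_{ij}.\qquad\square$$

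### A.4 Proof of Theorem 4.1(iii)

We build an accurate partition in polynomial time, one scale after another. Fix a small $\epsilon$ and a large $C_1$, depending only on $\beta$ and $\sigma$. Draw disjoint random sets $J_0,\dots,J_{t'}\subset J$ of sizes $N_t=\lceil C_14^t\log n\rceil$, with $t'$ as large as possible.

We construct by induction a $2^{-t}$-accurate partition of $J_t$ with at most $C2^t$ classes. It uses only the entries within $J_0\cup\dots\cup J_t$, and those between $I$ and $J_0\cup\dots\cup J_{t-1}$. We have $N_{t'}\asymp n$ and $2^{-t'}\asymp\xi_n$. Running SPLE with the columns $J_{t'}$ then proves the claim, by Lemma A.3 and (11).

For $t=0$, one class suffices. For $t\ge1$, write $\eta=2^{-t}$ and $N=N_t$.

*Step 1: rough positions.* Apply Lemma A.3 to the partition of $J_{t-1}$. Then apply Proposition A.1 with columns $J_{t-1}$, with $T=J_t$, and with $h$ a large multiple of $\eta$. Condition (10) holds because $p\le C/\eta$ and $n\eta^2\ge N\eta^2\ge\log n$. By (8) and Proposition A.2, we obtain the positions of all objects of $J_t$ within $C_2\eta$, up to reversal.

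*Step 2: approximate least squares.* Fix a grid in $[n]$ of mesh $\lfloor\epsilon\eta n\rfloor$. We seek grid labels $y=(y_k)_{k\in J_t}$, with $|y_k/n-\hat x_k|\le(C_2+1)\eta$, that nearly minimize

$$\mathcal C(y)=\sum_{k\ne l}(A_{kl}-F_{y_ky_l})^2.$$

Each object has at most $C$ admissible labels. We run this step for both orientations of $\hat x$ and keep the output $\hat y$ of smaller cost. Consider the correct orientation. The labeling $y^*$ that rounds the true positions is then admissible.

Fix an admissible $y^0$, and let $z$ be the indicator vector of $\{(k,y_k)\}$, so that $\|z\|^2=N$. Then $\mathcal C(y)-\mathcal C(y^0)=z^\top\Omega z$. The entries of $\Omega$ vanish for $k=l$, and otherwise

$$\Omega_{(k,a),(l,b)}=d^2-2d\,(A_{kl}-F_{y_k^0y_l^0}),\qquad d=F_{ab}-F_{y^0_ky^0_l}.$$

Here $|d|\le C\eta$, and $A_{J_tJ_t}$ is independent of Step 1. Thus $\Omega$ is a matrix with entries bounded by $C\eta^2$, plus a noise matrix of operator norm at most $C\eta\sqrt N$. Keeping its $q$ largest eigenvalues in modulus changes it, in operator norm, by at most

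$$CN\eta^2/\sqrt q+C\eta\sqrt N\le\epsilon N\eta^2,$$

for a large constant $q$.

The truncated form depends on $z$ through $q$ linear forms with unit coefficient vectors. Round their coefficients to multiples of $n^{-3}$. Dynamic programming over $k$ then lists all their joint values in time $n^{O(q)}$. This yields $\mathcal C(\hat y)\le\mathcal C(y^*)+3\epsilon N^2\eta^2$.

*Step 3: accuracy.* Let $\mathcal R(y)=\sum_{k\ne l}(F_{kl}-F_{y_ky_l})^2$. A union bound over $n^N$ labelings gives, with a numerical constant $C_3$,

$$\Big|\mathcal C(y)-\mathcal R(y)-\sigma^2\sum_{k\ne l}E_{kl}^2\Big|\le\tfrac12\mathcal R(y)+C_3\sigma^2N\log n.$$

Since $\mathcal R(y^*)\le(2\beta\epsilon N\eta)^2$, we get

$$\mathcal R(\hat y)\le\big(12\beta^2\epsilon^2+6\epsilon+4C_3\sigma^2/C_1\big)N^2\eta^2\le N^2\eta^2-N.$$

Grouping the objects by label therefore gives an $\eta$-accurate partition. □

## B Proofs of the propositions from Appendix A

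### B.1 Proof of Proposition A.1

Condition on $\Pi$, and write $Y_i=\theta_i+Z_i$ with $\theta_i=\Pi f_i$. The $Z_i$ are independent sub-Gaussian vectors in dimension at most $p$, with variance proxy $\varsigma^2=\sigma^2/N$. We prove that, after stage $t$,

$$|\hat D_{ij}-\Delta_{ij}|\le(\Delta_{ij}/2)\vee2^{-t}\qquad\text{for all }i,j\in T\cup\textstyle\bigcup_{u>t}I_u. \tag{14}$$

This holds for $t=0$ because $\Delta\le1$. At the last stage, it gives the proposition.

Consider stage $t$. Let $\epsilon=1/100$ and $B(i,u)=\{l\in I_t:\Delta_{il}\le u\}$. We have $m\ge cnh^{1/s}\ge c\log^2n$. By (5) and (8),

$$\#B(i,\epsilon r)\ge c_1m\qquad\text{and}\qquad\#B(i,42r)\le Cm.$$

Choose $c_0=c_1\epsilon^2$. By (10), the quantity

$$\zeta=\frac{\varsigma\sqrt{\log n}}{r}+\frac{\varsigma^2}{r^2}\sqrt{\frac{p\log n}{m}}$$

is below any prescribed constant.

By induction, each patch satisfies $B(o,14r)\subset S\subset B(o,42r)$. A pair that is not updated has $\Delta_{ij}>4r$, so (14) persists for it. An updated pair has $\Delta_{ij}\le12r$. Fix such a pair and let $\delta=\theta_i-\theta_j$. We show that its new error is at most $r$.

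*Step 1: noise on a patch.* Let $X$ and $Z$ have rows $\theta_l-\theta_o$ and $Z_l$, for $l\in S$. Then

$$\begin{gathered}\|XZ^\top\|\le C\varsigma rm,\qquad\|Z\delta\|\le C\varsigma r\sqrt m,\qquad\|Z\|\le C\varsigma\sqrt{p+m},\\ \|\mathrm{offdiag}(ZZ^\top)\|\le C\varsigma^2(\sqrt{pm}+m).\end{gathered} \tag{15}$$

These norms increase with $S$. It therefore suffices to prove (15) for the deterministic set $B(o,42r)$. The first three bounds follow from sub-Gaussian tails and nets of unit spheres, using $\|X\|\le Cr\sqrt m$.

For the last bound, fix a unit vector $w$. The sum $\sum_{k\ne l}w_kw_l\langle Z_k,Z_l\rangle$ is four times the average of $\langle U,U'\rangle$ over all splits of the indices into two sets, where $U$ and $U'$ are the two partial sums of the $w_kZ_k$. These are independent with variance proxy $\varsigma^2$, so

$$\mathbb E\,e^{\lambda\langle U,U'\rangle}\le(1-\lambda^2\varsigma^4)^{-p/2}\qquad\text{for }|\lambda|<\varsigma^{-2}.$$

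Jensen's inequality, a Chernoff bound and a net of size $9^{Cm}$ give the claim.

*Step 2: the local Gram matrix.* Let $\bar X=PX$ and $R=XZ^\top+ZX^\top+\mathrm{offdiag}(ZZ^\top)$. Then $H=\bar X\bar X^\top+PRP+P\Lambda'P$ for a diagonal matrix $\Lambda'$.

The map $\Lambda'\mapsto\mathrm{diag}(P\Lambda'P)$ is within $3/\#S\le1/2$ of the identity for the supremum norm. So $\Lambda$ is well defined, and the null diagonal of $H$ forces $\|\Lambda'\|\le2\|R\|+Cr^2$. By (15),

$$\|H-\bar X\bar X^\top\|\le C(\zeta+1/m)\,\tau\le\epsilon\tau.$$

It follows that $V$ has at most $2\|\bar X\|_{HS}^2/\tau\le C$ columns. It also follows that $W^0=\Sigma^{-1/2}V^\top\bar X$ satisfies $\|W^0W^{0\top}-\mathrm{Id}\|\le\epsilon$. If $Q$ is the orthogonal projection on the row space of $W^0$, then

$$\big|\,\|W^0\delta\|-\|Q\delta\|\,\big|\le12\epsilon r.$$

*Step 3: noise on the pair.* Since $V^\top P=V^\top$, we have $W_o=W^0+\Sigma^{-1/2}V^\top Z$. Therefore

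$$\|W_o(Y_i-Y_j)-W^0\delta\|\le\tau^{-1/2}\|Z\delta\|+\|W_o(Z_i-Z_j)\|.$$

The first term is at most $C\varsigma$. The map $W_o$ depends only on the batches $I_1,\dots,I_t$, so it is independent of $Z_i$ and $Z_j$. As its rank is bounded, the second term is at most

$$C\varsigma\sqrt{\log n}\,\|W_o\|_{HS}\le C\varsigma\sqrt{\log n}\,\big(1+\tau^{-1/2}\|Z\|\big)\le C\zeta r.$$

Thus, for every $o$, the norm $\|W_o(Y_i-Y_j)\|$ is within $13\epsilon r$ of $\|Q\delta\|$, which is at most $\Delta_{ij}$.

*Step 4: one patch captures $\delta$.* Take $o\in B(i,\epsilon r)$. Its patch contains $B(i,\epsilon r)$ and $B(j,\epsilon r)$. Let $w$ be the difference of the uniform probability vectors on these two balls. Then $\|\delta-\bar X^\top w\|\le2\epsilon r$ and $\|w\|^2\le2/(c_1m)$.

Let $w'=w-VV^\top w$. The vector $\bar X^\top(w-w')$ lies in the range of $Q$, and

$$\|\bar X^\top w'\|^2\le w'^\top Hw'+\epsilon\tau\|w'\|^2\le2\tau\|w\|^2\le4\epsilon^2r^2.$$

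Hence $\|Q\delta\|\ge\Delta_{ij}-4\epsilon r$. The updated value is within $17\epsilon r\le r$ of $\Delta_{ij}$, which proves (14). □

### B.2 Proof of Proposition A.2

For $r\ge\ell$, the set $\mathcal N_i(r)$ contains all objects within $r$ of $x_i$, and only objects within $Mr$. Consecutive positions differ by at most $\ell$, so consecutive objects are joined. Edges have length at most $M\ell$, so no edge of $\mathcal G_i$ crosses $x_i$. The objects to the left of $x_i-M^2\ell$ are connected in $\mathcal G_i$, and so are those to the right of $x_i+M^2\ell$.

The largest component of $\mathcal G_i$ therefore has proportion within $(M^2+1)\ell$ of $x_i\vee(1-x_i)$. Some object is within $\ell$ of an endpoint, so $x_o$ is within $5M^2\ell$ of an endpoint. Up to reversal, $x_o\le5M^2\ell$.

If $i\in\mathcal N_o(5M^2\ell)$, then $\hat x_i=0$ and $x_i\le10M^3\ell$. Otherwise $x_i>x_o+5M^2\ell$. The component of $o$ then contains all objects to the left of $x_i-M^2\ell$, and none to the right of $x_i$. Hence $|\hat x_i-x_i|\le(M^2+1)\ell$. □

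## C Construction of the hard matrices

Define two paths $\varphi,\psi:[0,7]\to\mathbb R^2$ by the following table, where $t\in[0,1]$ and $\hat t=t\wedge(1-t)$.

| $u$ | $\varphi(u)$ | $\psi(u)$ |
|---|---|---|
| $t$ | $(3t,\,0)$ | $(0,\,0)$ |
| $1+t$ | $(3+t,\,0)$ | $(t,\,\hat t)$ |
| $2+t$ | $(4-t,\,\hat t)$ | $(1,\,0)$ |
| $3+t$ | $(3+t,\,0)$ | $(1-2t,\,-2\hat t)$ |
| $4+t$ | $(4-t,\,\hat t)$ | $(-1,\,0)$ |
| $5+t$ | $(3+t,\,0)$ | $(t-1,\,\hat t)$ |
| $6+t$ | $(4+3t,\,0)$ | $(0,\,0)$ |

Both paths are continuous and piecewise linear, and $\|\psi\|\le1$. The pair $(\varphi,\psi)$ is injective. The path $\varphi$ alone is injective, hence bi-Lipschitz, on each interval of length $3/2$. Using this for $|u-u'|\le1$, and compactness otherwise, we get

$$\|\varphi(u)-\varphi(u')\|^{2s}+\|\psi(u)-\psi(u')\|^2\asymp|u-u'|^{2s}. \tag{16}$$

Take disjoint *cells* $\{p_a+1,\dots,p_a+7m_a\}\subset[n]$ for $a\in[K]$, with $\min_am_a\to\infty$ and $\max_am_a=o(n)$. For $i$ in cell $a=a(i)$, set

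$$u_i=\frac{i-p_a-1/2}{m_a},\qquad\varphi_i=\Big(\frac{p_a}n,0\Big)+\frac{m_a}n\varphi(u_i),\qquad\psi_i=\psi(u_i).$$

Outside the cells, set $\varphi_i=((i-1/2)/n,0)$ and $\psi_i=0$.

A *fibre* is a maximal set of indices with the same $\varphi_i$. Cell $a$ contains $m_a$ fibres of the form $\{i,i+2m_a\}$ and $m_a$ fibres of size three. All other fibres are singletons. The table gives the key property:

$$\text{the vectors }\psi_i\text{ sum to zero on every fibre.} \tag{17}$$

Take $g:[0,1]^2\to\mathbb R^q$ with $\|g(y)-g(y')\|\asymp\|y-y'\|^s$. For $s=1$ this is the identity, and for $s<1$ such a map exists by [Assouad, 1983]. Let $z_i$ be the first coordinate of $\varphi_i$, and set

$$\Xi_i=(z_i,z_i^2,\dots,z_i^{q+1})+\epsilon_0\,(0,g(\varphi_i)).$$

We have $z_i=i/n+o(1)$ uniformly, and the monomials are linearly independent. For a small constant $\epsilon_0$, the eigenvalues of $n^{-1}\sum_i\Xi_i\Xi_i^\top$ are therefore of order one. Since the first coordinate of $\Xi_i$ is $z_i$, we also have $\|\Xi_i-\Xi_j\|\asymp\|\varphi_i-\varphi_j\|^s$.

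For a symmetric $\Gamma\in[-1,1]^{K\times K}$, define

$$G_{ij}=\langle\Xi_i,\Xi_j\rangle+\Gamma_{a(i)a(j)}\langle\psi_i,\psi_j\rangle. \tag{18}$$

**Lemma C.1.** *Assume that $\sum_b\frac{m_b}n\Gamma_{ab}^2$ lies between $\frac1{10}(m_a/n)^{2s}$ and $(m_a/n)^{2s}$ for every $a$. Then $n^{-1/2}\|G_i-G_j\|\asymp(|i-j|/n)^s$. If also $|\Gamma_{ab}|\le(m_a/n)^s$ for all $a,b$, then $|G_{ik}-G_{jk}|\le C(|i-j|/n)^s$. The constants depend only on $s$.*

*Proof.* As functions of the column index, the first term of (18) is constant on fibres and the second sums to zero on fibres. They are therefore orthogonal. On cell $b$, the eigenvalues of $\sum_k\psi_k\psi_k^\top$ are of order $m_b$. Hence

$$\frac1n\|G_i-G_j\|^2\asymp\|\varphi_i-\varphi_j\|^{2s}+\sum_b\frac{m_b}n\big\|\Gamma_{a(i)b}\psi_i-\Gamma_{a(j)b}\psi_j\big\|^2.$$

If $i$ and $j$ lie in the same cell, (16) gives the first claim.

Otherwise $\|\varphi_i-\varphi_j\|\asymp|i-j|/n$, because the first coordinate of $\varphi(u)$ lies between $u/2$ and $7-(7-u)/2$. Moreover $\psi$ vanishes at both ends of a cell, so $\|\psi_i\|\le C(|i-j|/m_{a(i)})^s$, and likewise for $j$. The first claim follows again.

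The entrywise bound follows from this inequality, and from $\|\psi_i-\psi_j\|\le C(|i-j|/m_a)^s$ within a cell. □

Set $F=1/2+\lambda G$, where $\lambda/\alpha$ is a large constant depending on $s$. When $\alpha\le c_*(\beta\wedge1)$, the two conclusions of the lemma put $F$ in $\mathcal L_s[\alpha,\beta]$. For $s=1$, the first alone puts $F$ in $\mathcal A[\alpha,\beta]$.

We only use permutations $\pi$ that preserve every fibre, so that $\Xi_{\pi_i}=\Xi_i$. After a known affine transformation, the observations are $X_{ij}+E_{ij}$, where

$$X_{ij}=(\lambda/\sigma)\,\Gamma_{a(i)a(j)}\langle\psi_{\pi_i},\psi_{\pi_j}\rangle. \tag{19}$$

For an integer $m$, write $\ell=m/n$ and $\mu=\lambda\ell^s/\sigma$. The *equal-cell design* has $K=\lfloor n/(7m)\rfloor$ cells with $m_a=m$. It has $\Gamma_{aa}=0$ and $\Gamma_{ab}=\ell^s\varepsilon_{ab}$, for signs $\varepsilon_{ab}$. It satisfies both hypotheses of Lemma C.1, and $|X_{ij}|\le\mu$.

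## D Proof of Theorems 2.2 and 5.2(iii)

Use the equal-cell design with $m=\lfloor c_2n^{1-2/(4s+1)}\rfloor$. Draw the signs $(\varepsilon_{ab})_{a<b}$ uniformly, and let $\pi$ permute each fibre uniformly, all independently. Since $\mu^2m\sqrt K\le Cn\ell^{2s+1/2}$, this quantity is below any prescribed constant when $c_2$ is small.

Fix an object $i_0$ in a fibre of size two. There are $2mK\ge n/4$ such objects. We have $\pi_{i_0}=\mathbb E\pi_{i_0}-m\chi$, where $\chi=\pm1$ is the first coordinate of $\psi_{\pi_{i_0}}$. It suffices to prove that every polynomial $g$ of degree at most $k_*=(K\wedge m)^{1/14}$ satisfies $\mathbb E(g(A)-\chi)^2\ge1-m^{-1/2}$. For $s=1$ and small $c_2$, we have $k_*\ge n^{1/35}$.

For observations $X+E$, with $E$ standard Gaussian and independent of $(X,\chi)$, [Schramm and Wein, 2022, Fact 1.1, Theorem 2.2 and Section 2.5] give

$$\mathbb E(g-\chi)^2\ge\mathbb E\chi^2-\sum_{k\le k_*}\frac1{k!}\sum_{e_1,\dots,e_k}\kappa(\chi,X_{e_1},\dots,X_{e_k})^2. \tag{20}$$

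Here $\kappa$ is the joint cumulant, and the inner sum runs over sequences of entries. (Their target is a function of $X$; apply their result to $\mathbb E[\chi\mid X]$.) Only entries joining two distinct cells contribute.

*Step 1: nonzero cumulants.* Say that $X_{ij}$ has the two *ends* $i,j$ and the *label* $\{a(i),a(j)\}$, and that $\chi$ has the single end $i_0$. By the symmetry of the signs and by (17), the product of a subfamily has zero expectation unless:

- every label occurs an even number of times;
- no fibre contains exactly one end.

If the cumulant is nonzero, the whole family has these two properties. It is also connected under the relation of sharing a label or a fibre, since otherwise it splits into independent parts. So the labels form a connected graph of cells, which contains $a(i_0)$.

Let $v+1$ be the number of cells involved, and $f+1$ the number of fibres. There are at least $v$ distinct labels and exactly $2k+1$ ends. Therefore

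$$d_1:=k-2v\ge0\qquad\text{and}\qquad d_2:=2k+1-2(f+1)\ge1.$$

*Step 2: size of a cumulant.* Call a label or a fibre *light* if it is used exactly twice, and *heavy* if it is used more often. At most $2d_1$ variables have a heavy label, and at most $3d_2$ have an end in a heavy fibre.

Merge the variables that share a light label or a light fibre, and call the resulting classes *atoms*. Every atom involves a heavy label or fibre. Otherwise it would be the whole family by connectedness, which would force $d_2=0$. The number of atoms is thus $q\le(2d_1+3d_2)\wedge(k+1)$.

The cumulant is a sum over set partitions of products of moments, with coefficient $\pm(b-1)!$ for a partition into $b$ blocks. A term vanishes unless every block is a union of atoms. Hence

$$|\kappa|\le\mu^kq^q\le(C\mu)^k\,k^{2d_1+3d_2}. \tag{21}$$

*Step 3: counting.* Fix $(k,v,f)$. Every contributing sequence is obtained through the following choices.

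1. Choose a spanning tree of its cells, rooted at $a(i_0)$. Let $(t_a)$ be its degrees.
2. Choose two indices in $[k]$ for each tree edge, and labels for the other $d_1$ indices. There are at most $k^{2v+2d_1}$ choices. They determine the number $n_a\ge2t_a$ of ends in each cell.
3. Split the ends in each cell $a$ into $f_a\le n_a/2$ groups, with $\sum_af_a=f+1$.
4. Assign a fibre to each group and an object to each end. There are at most $(7m)^f3^{2k}$ choices.

In the third choice, there are at most $2^{f}$ vectors $(f_a)$. Given $f_a$, the number of splits in cell $a$ is at most

$$2^{n_a}n_a^{\,n_a-f_a}\le(2e)^{n_a}\,t_a!\,(3k)^{n_a-f_a-t_a}.$$

The last exponents are nonnegative, and they sum to $d_1+(d_2+1)/2\le d_1+d_2$.

It remains to sum $\prod_at_a!$ over the trees. A rooted tree whose nodes have $c_a$ children has $\prod_ac_a!$ plane embeddings, and $t_a!\le2^{c_a}c_a!$. There are at most $4^v$ plane trees with $v$ edges, and at most $K^v$ ways to label each. So this sum is at most $(8K)^v$.

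Altogether, the number of sequences is at most $C^kK^vm^fk^{k+2d_1+d_2}$.

*Step 4: conclusion.* We have $v=(k-d_1)/2$ and $f=k-(1+d_2)/2$. By (21) and $k!\ge(k/e)^k$, the contribution of $(k,v,f)$ to the sum in (20) is at most

$$\frac1{\sqrt m}\,\big(C\mu^2m\sqrt K\big)^k\Big(\frac{k^6}{\sqrt K}\Big)^{d_1}\Big(\frac{k^7}{\sqrt m}\Big)^{d_2}\le\frac{4^{-k}}{\sqrt m},$$

for $k\le k_*$ and small $c_2$. The term $k=0$ vanishes. For each $k\ge1$ there are at most $k^2$ pairs $(v,f)$, and $\sum_kk^24^{-k}<1$. □

## E Proofs of the minimax lower bounds

**Lemma E.1.** *Let $(w,z)$ be a centered random vector, with $\|w\|\le a$ and $\|z\|\le b\le a$. Let $\mathbb P_\pm$ be the law of $(w,\pm z)$ plus independent standard Gaussian noise. Then $KL(\mathbb P_+,\mathbb P_-)\le Cb^2(1\wedge a^2)$.*

*Proof.* Convexity gives the bound $2b^2$, so assume $a\le1$. Let $p_\pm$ be the densities with respect to the standard Gaussian law $\mathbb P_0$. Since $(w,z)$ is centered, Jensen's inequality gives $p_-\ge1/e$. With an independent copy $(w',z')$,

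$$KL\le\chi^2\le e\,\mathbb E_0(p_+-p_-)^2=4e\,\mathbb E\big[e^{\langle w,w'\rangle}\sinh\langle z,z'\rangle\big].$$

The last integrand equals $\langle z,z'\rangle+O(a^2b^2)$, and $\mathbb E\langle z,z'\rangle=0$. □

In both proofs, cell 1 has $m_1=m$. Under hypothesis $j\in[m]$, the permutation swaps the $j$-th fibre of size two in cell 1, and fixes the rest of that cell. Under hypothesis 0, it fixes the whole cell. By (19), the swap changes the sign of the two corresponding rows of $X$. Let $\mathbb Q_j$ be the law of the data, averaged over the nuisance parameters specified below.

An estimator with $L_{\max}<\ell$ identifies $j$. Indeed, $\pi_1=1$ determines its orientation, and $j$ is then the only such fibre that it inverts. Suppose that

$$\max_jKL(\mathbb Q_j,\mathbb Q_0)\le\tfrac14\log m. \tag{22}$$

By Fano's inequality, every estimator then has $L_{\max}\ge\ell$ with probability at least $3/4-\log2/\log m\ge1/2$, for some $(F,\pi)$. In both cases below, $\log m\asymp\log n$.

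**Proof of Theorem 5.2(ii).** Use the equal-cell design, with independent uniform signs $\varepsilon_{1b}$ and all other signs equal to 1. Let $\pi$ be the identity outside cell 1.

Only the blocks $(1,b)$ depend on the hypothesis, and they are independent. Lemma E.1 applies to each, with squared norms bounded by $49m^2\mu^2$ and $14m\mu^2$. Hence

$$KL(\mathbb Q_j,\mathbb Q_0)\le CKm\mu^2\,(1\wedge m^2\mu^2)\le C\big(n\ell^{2s}\wedge n^3\ell^{4s+2}\big).$$

Condition (22) holds when $\ell$ is a small multiple of $\ell_{stat}$. □

**Proof of the lower bound in Theorem 5.1.** Here $s=1$. Fill the rest of $[n]$ with as many cells as possible, with $m_b=\lceil n\ell^{3/2}\rceil$. Set $\Gamma_{1b}=\Gamma_{b1}=\ell$ for $b\ge2$, and set all other entries of $\Gamma$ to zero. The first hypothesis of Lemma C.1 holds, so $F\in\mathcal A[\alpha,\beta]$. Let $\pi$ permute each fibre outside cell 1 uniformly and independently.

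The submatrices formed by cell 1 and each of these fibres are independent, and their signals are centered by (17). Lemma E.1 applies to each, with squared norms bounded by $21m\mu^2$ and $6\mu^2$. Hence

$$KL(\mathbb Q_j,\mathbb Q_0)\le Cnm\mu^4\le Cn^2\ell^5.$$

Condition (22) holds when $\ell$ is a small multiple of $(\log(n)/n^2)^{1/5}$. □

## References

[Abbe et al., 2022] Abbe, E., Fan, J., and Wang, K. An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics*, 50(4).

[Assouad, 1983] Assouad, P. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 111.

[Atkins et al., 1998] Atkins, J. E., Boman, E. G., and Hendrickson, B. A spectral algorithm for seriation and the consecutive ones problem. *SIAM Journal on Computing*, 28(1).

[Berenfeld et al., 2024] Berenfeld, C., Carpentier, A., and Verzelen, N. Seriation of Toeplitz and latent position matrices: optimal rates and computational trade-offs. arXiv preprint.

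[Cai and Ma, 2022] Cai, T. T. and Ma, R. Matrix reordering for noisy disordered matrices: optimality and computationally efficient algorithms. arXiv:2201.06438.

[Frieze and Kannan, 1999] Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 19(2).

[Gao et al., 2015] Gao, C., Lu, Y., and Zhou, H. H. Rate-optimal graphon estimation. *Annals of Statistics*, 43(6).

[Giraud et al., 2021] Giraud, C., Issartel, Y., and Verzelen, N. Localization in 1D non-parametric latent space models from pairwise affinities. arXiv:2108.03098.

[Hoeffding, 1963] Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

[Huang et al., 2026] Huang, H., Jiradilok, P., and Mossel, E. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.

[Issartel, 2021] Issartel, Y. On the estimation of network complexity: dimension of graphons. *Journal of Machine Learning Research*, 22(191).

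[Issartel et al., 2024] Issartel, Y., Giraud, C., and Verzelen, N. Minimax optimal seriation in polynomial time. arXiv:2405.08747. Statement numbers refer to hal-04575332v1.

[Janssen and Smith, 2020] Janssen, J. and Smith, A. Reconstruction of line-embeddings of graphons. arXiv:2007.06444.

[Janssen et al., 2026] Janssen, J., Lin, N., and Smith, A. Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates. arXiv:2605.27172.

[Little et al., 2017] Little, A. V., Maggioni, M., and Rosasco, L. Multiscale geometric methods for data sets I: multiscale SVD, noise and curvature. *Applied and Computational Harmonic Analysis*, 43(3).

[Luo and Gao, 2024] Luo, Y. and Gao, C. Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics*, 52(5).

[Mossong et al., 2008] Mossong, J., et al. Social contacts and mixing patterns relevant to the spread of infectious diseases. *PLoS Medicine*, 5(3).

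[Ndaoud, 2022] Ndaoud, M. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50(4).

[Robinson, 1951] Robinson, W. S. A method for chronologically ordering archaeological deposits. *American Antiquity*, 16(4).

[Schramm and Wein, 2022] Schramm, T. and Wein, A. S. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50(3). arXiv:2008.02269.

[Székely and Rizzo, 2014] Székely, G. J. and Rizzo, M. L. Partial distance correlation with methods for dissimilarities. *Annals of Statistics*, 42(6).

[Vershynin, 2018] Vershynin, R. *High-Dimensional Probability*. Cambridge University Press.

[Wu et al., 2026] Wu, R., Wang, W., and Lv, J. Generalized Laplacian in spectral seriation on manifold data. arXiv:2611.10494.

[Xu, 2018] Xu, J. Rates of convergence of spectral methods for graphon estimation. *International Conference on Machine Learning*.

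[Zhang et al., 2017] Zhang, Y., Levina, E., and Zhu, J. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104(4).
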